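\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathbb{E}_{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Hf}{\mathrm{Hf}}

\begin{document}

\title{Critical behavior of multi-overlaps in the Viana-Bray dilute spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the critical behavior of the Viana-Bray model with bounded symmetric couplings, at any fixed connectivity above the percolation threshold. In zero field, at a small reduced distance $t$ below the critical temperature, the modulus of the multi-overlap of $2n$ replicas is asymptotic in mean to $A_nt^n$, with an explicit amplitude. We compute the zero-field free energy up to an error $O(t^6)$, which includes the first effect of replica symmetry breaking. For the overlap distributions selected by a vanishing Gaussian perturbation we obtain the critical equation of state and, in zero or sufficiently weak field, the scaling form of Parisi's solution, with an explicit constant that depends on the dilution. The proofs rest on a percolation bound for the overlaps, valid at every temperature, and on Wick relations which express the multi-overlaps near the critical point, almost surely and to leading order, through the overlaps of two replicas.
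\end{abstract}

\section{Introduction}

A spin of the Viana-Bray model \cite{vb} has finitely many neighbors on average, so the field it feels is not Gaussian. For this reason the multi-overlaps $q_{1\cdots 2n}$ of all orders enter the free energy \cite{ds}. In zero field the high temperature phase is well understood \cite{gt04}. At lower temperatures the free energy is now known to be given by the M\'ezard-Parisi formula \cite{oai,pmp}. That formula is an infimum over hierarchical distributions of unbounded depth, and does not by itself say how the multi-overlaps appear at the transition, or how they are distributed below it.

Barra and De Sanctis \cite{bds} derived stability relations for multi-overlaps and proposed the calculation of their critical exponents. With Folli \cite{bdf} they predicted the exponent $2n$ for $\av{q_{1\cdots 2n}^2}$. As they point out, their argument assumes without proof that overlap monomials of high degree are negligible. Expansions of this kind go back to Parisi \cite{par} for the Sherrington-Kirkpatrick (SK) model, and to \cite{vb,mot} at finite connectivity, where they suggest the same type of replica symmetry breaking. Rigorous results exist for trees with independent boundary conditions, where the replica symmetric recursion is exact \cite{ccst}, and for the SK model, where the Parisi differential equation is available (see \cite{lop} and its references). We know of no earlier proof of the exponents on a sparse random graph.

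We prove the prediction of \cite{bdf}, compute all the amplitudes, and continue the expansion to the order at which replica symmetry breaks. The couplings are bounded and symmetric, and the connectivity is fixed. To illustrate the results, take couplings $\pm1$, mean degree $c>1$ and zero field, and put $2t=1-1/(c\tanh^2\beta)$. If first $N\to\infty$ and then $t\downarrow0$,
$$
|q_{12}|\sim t\ ,\qquad |q_{1234}|\sim\frac{3c}{c-1}\,t^2\ ,\qquad
|q_{1\cdots6}|\sim\frac{15c^2(c+2)}{(c-1)(c^2-1)}\,t^3
$$
in probability. If a Gaussian perturbation is applied and then removed after the thermodynamic limit, the law of $q_{12}$ consists asymptotically of a peak at $t$ and of a mass spread uniformly over $[0,t]$, with density $2(c+2)/(c-1)$.

The main difficulty is to show that the multi-overlaps are as small as the expansion requires, not only on average but in every pure state. We obtain this from a convexity inequality for the cavity dynamics. The M\'ezard-Parisi formula is not used.

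Sections \ref{model} and \ref{cavity} introduce the model and the cavity identities. Section \ref{percolation} bounds the overlaps by a percolation probability, and section \ref{wicksec} deduces the Wick relations. In section \ref{landau} these reduce the trial pressure to a functional of one function. Its minimization, in section \ref{parisi}, gives the free energy and the distribution of the overlap. Section \ref{exponents} gives the critical exponents of the unperturbed model. Two finite calculations are left to the appendices, after the concluding remarks.

\section{Model and notation}\label{model}

Let $J$ be a bounded symmetric random variable, and let $P_a$ denote a Poisson variable of mean $a$. For $\sigma\in\{-1,1\}^N$ the Hamiltonian is given by
$$
-\beta H_N(\sigma)=\beta\sum_{\nu=1}^{P_{\alpha N}}J_\nu\sigma_{i_\nu}\sigma_{j_\nu}+h\sum_{i=1}^Ne_i\sigma_i\ ,\qquad h\ge0\ .
$$
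The $J_\nu$ are copies of $J$, the sites $i_\nu,j_\nu$ are uniform, the $e_i$ are uniform signs, and all these variables are independent. By a gauge transformation, a uniform field gives the same free energy and the same law of the even multi-overlaps.

We write $Z_N$ for the partition function, $\omega$ for the Gibbs measure, $\Omega$ for its product over replicas, and $\av{\cdot}=\E\Omega(\cdot)$. For a finite set $S$ of replicas, $q_S=N^{-1}\sum_i\prod_{a\in S}\sigma_i^a$. The pressure $p_N=N^{-1}\E\ln Z_N$ has a limit $p$ \cite{fl}, which we compare with
$$
p_0=\ln2+\ln\cosh h+\alpha\,\E\ln\cosh(\beta J)\ .
$$

Put $\theta=\tanh(\beta J)$, $\lambda_n=2\alpha\E\theta^{2n}$ and $\lambda=\lambda_1$. We assume $2\alpha\mathbb{P}(J\ne0)>1$, so that $\lambda=1$ at a unique $\beta_c$. Near $\beta_c$ we have $d\lambda/d\beta>0$ and $\lambda_n<1$ for $n\ge2$, and we define
$$
t=\frac{\lambda-1}{2\lambda}\ ,\qquad r=\frac{\lambda_2}{1-\lambda_2}\ ,\qquad B=1+3r\ ,\qquad \eps=|t|+h\ .
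$$
From section \ref{wicksec} on, $\eps$ is assumed to be below a threshold which depends only on $\alpha$ and the law of $J$. There the constants $C$, and those in $O(\cdot)$, depend only on these data and on the number of replicas or the order of the moment considered.

To select a distribution of the overlap we add to $-\beta H_N$ the term
$$
\kappa\sum_{k\ge1}10^{-k}y_kK_{N,k}(\sigma)\ ,\qquad 0\le\kappa\le1\ ,\quad y_k\in(1,2)\ ,
$$
where the $K_{N,k}$ are independent centered Gaussian processes with covariances $Nq_{12}^k$. The function $\sum_k100^{-k}y_k^2q^k$ is convex on $[-1,1]$. Hence the interpolations of \cite{gt02} and \cite{fl}, applied in turn to the Gaussian and to the dilute part, show that the pressure has a limit $p(\kappa,y)$. This limit is convex in each $y_k$, and $|p(\kappa,y)-p|\le\kappa^2$.

We call $(\kappa,y)$ \emph{regular} if $\kappa>0$ and $p(\kappa,y)$ is differentiable in every $y_k$. For each $\kappa>0$ this holds for almost every $y$. At a regular point the law of $q_{12}$ has a limit $\zeta_{\kappa,y}$, and the Ghirlanda-Guerra identities \cite{gg}
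\begin{equation}\label{gg}
\av{\Phi\,\psi(q_{1,n+1})}=\frac1n\av{\Phi}\av{\psi(q_{12})}+\frac1n\sum_{a=2}^n\av{\Phi\,\psi(q_{1a})}
\end{equation}
hold as $N\to\infty$, for polynomials $\psi$ and polynomials $\Phi$ in $(q_{ab})_{a<b\le n}$ \cite[Section 3.7]{book}. These facts use only the convergence, concentration and differentiability of the pressure. So they remain true, with the same $\zeta_{\kappa,y}$, at connectivities $\alpha_N\to\alpha$.

\begin{definition}
A {\bf Parisi measure} is a weak limit of measures $\zeta_{\kappa,y}$ along a sequence of regular points with $\kappa\to0$.
\end{definition}

Parisi measures exist by compactness. Our estimates hold for all of them.

\section{Cavity approach and limiting structures}\label{cavity}

We use the Random Multi-Overlap Structures of \cite{ds} in the form given by Panchenko's spin distributions \cite{pspin}. Let $\Sigma$ be the set of $m\in L^2[0,1]$ with $|m|\le1$. One may think of $m$ as a pure state, and of $m(x)$ as its magnetization at the site $x$.

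\begin{definition}
A {\bf structure} is a random probability measure $\omega$ on $\Sigma$. Its replicas $m^1,m^2,\ldots$ are independent samples from $\omega$, and its multi-overlaps are
$$
q_{a_1\cdots a_k}=\int_0^1m^{a_1}(x)\cdots m^{a_k}(x)\,dx\ ,
$$
where indices may be repeated. Its spin array consists of conditionally independent signs $\sigma_i^a$ with means $m^a(x_i)$, the $x_i$ being independent and uniform.

A structure is {\bf limiting} if its spin array is the limit in distribution of the spins of the replicas of a sequence of systems with $N_j\to\infty$, $\alpha_j\to\alpha$, $\kappa_j\to0$ and fixed $\beta,h$. The choice $\kappa_j=0$ is allowed.
\end{definition}

By the Aldous-Hoover theorem, every such sequence of systems has a subsequence with a limiting structure \cite{pspin}. The multi-overlaps with distinct indices then converge jointly in distribution, since their moments are averages of products of spins. If a structure satisfies (\ref{gg}), then almost surely $q_{12}\ge0$, the inequality $q_{13}\ge\min(q_{12},q_{23})$ holds, and $q_{11}$ equals the largest point of the support of the law of $q_{12}$ \cite[Chapter 2]{book}.

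Take $d=P_{2\alpha}$, $\hat d=P_\alpha$, copies $\theta_i$ of $\theta$, uniform points $x_i,x_i'$ and a sign $e_0$, all independent and independent of $\omega$. We write $\Ec$ for the expectation over these \emph{cavity variables}. For $m\in\Sigma$ let $u_0=e_0\tanh h$ and $u_i=\theta_im(x_i)$, and put
$$
V_\pm=\prod_{i=0}^d(1\pm u_i)\ ,\quad V=\frac{V_++V_-}2\ ,\quad \mu=\frac{V_+-V_-}{2V}\ ,\quad R=\frac V{\omega(V)}\ .
$$
A superscript $a$ means evaluation at $m^a$. The cavity dynamics sends $\omega$ to $\omega^+(dm)=R\,\omega(dm)$, and $\mu$ is the magnetization of the added spin. The trial pressure is $p_0+G(\omega)$, where
$$
G(\omega)=\E\ln\omega(V)-\E\ln\omega(\hat V)\ ,\qquad
\hat V=\prod_{i=1}^{\hat d}\big(1+\theta_im(x_i)m(x_i')\big)\ .
$$
All the $|u_i|$ are bounded by a constant $\bar\theta<1$. The symbol $\mathcal K$ stands for any factor $C^{d+1}$; such factors have moments of all orders. In particular $V^{\pm1},R^{\pm1}\le\mathcal K$.

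The next statement is a form of the cavity equations of \cite{pspin} which does not require invariance of $\omega$ under the dynamics.

\begin{proposition}\label{identity}
If $\omega$ is limiting, so is $\omega^+$. Moreover, let $\Phi$ be a bounded measurable function of the multi-overlaps of the first $n$ replicas, repeated indices included, and let $\phi$ be continuous on $[-1,1]^n$. Then
\begin{equation}\label{cav}
\Big\langle\Phi\,\Ec[R^1\cdots R^n]\int_0^1\phi(m^1,\ldots,m^n)\,dx\Big\rangle
=\big\langle\Phi\,\Ec[R^1\cdots R^n\phi(\mu^1,\ldots,\mu^n)]\big\rangle\ .
\end{equation}
\end{proposition}

\noindent\textbf{Proof}. Add a spin $\sigma_0$ to the $j$-th system, keeping the rate $\alpha_j/N_j$ of bonds on each ordered pair of sites. This gives the model with $N_j+1$ spins and connectivity $\alpha_j(1+1/N_j)$, and $\sigma_0$ has $P_{2\alpha_j}$ bonds to the old spins. The covariances of the Gaussian terms for $N_j$ and $N_j+1$ spins differ by $O(\kappa_j^2)$. By Gaussian interpolation, exchanging them alters $\E\ln Z$, and the average of a bounded function of finitely many replicas, by $O(\kappa_j^2)$.

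The average of a product of spins in the new system is thus, up to this error, the expectation of a ratio of Gibbs averages in the old one. Fix the number of new bonds and approximate the reciprocal of the denominator by polynomials. We find that the new spin array converges to the following one. The replicas are drawn from $\omega^+$, the sites $i\ge1$ carry the spin array of $\omega^+$, and the $\sigma_0^a$ are conditionally independent with means $\mu^a$. In particular $\omega^+$ is limiting.

We work with this array, which is exchangeable in the sites $0,1,2,\ldots$. Let $\mathcal Q$ be generated by all multi-overlaps with distinct indices. These are limits of averages over sites, so they are unchanged when the sites $0$ and $1$ are exchanged. Therefore
\begin{equation}\label{cond}
\E[\mu^{a_1}\cdots\mu^{a_k}\mid\mathcal Q]=q_{a_1\cdots a_k}
\end{equation}
for distinct indices. We must extend this to repeated ones.

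Almost surely every ball around $m^1$ contains infinitely many replicas. Hence
$$
q_{11}=\lim_{k\to\infty}\ \sup_{|I|=k,\ 1\notin I}\Big[\frac2k\sum_{a\in I}q_{1a}-\frac1{k^2}\sum_{a\ne b\in I}q_{ab}\Big]\ ,
$$
because the bracket is within $1/k$ of $q_{11}-\|m^1-k^{-1}\sum_{a\in I}m^a\|^2$. The distances between replicas are thus $\mathcal Q$-measurable.

Given $a_1,\ldots,a_k\le n$ and $\delta>0$, put $b_0=n$ and let $b_l$ be the first index after $b_{l-1}$ with $\|m^{b_l}-m^{a_l}\|<\delta$. These indices are distinct and $\mathcal Q$-measurable, so (\ref{cond}) applies to them. Also $|q_{b_1\cdots b_k}-q_{a_1\cdots a_k}|\le k\delta$.

Given $\omega$ and the cavity variables, the law of $(m^{a_l},m^{b_l})$ is at most $\mathcal K$ times the law obtained by the same procedure from $\omega$. The latter does not involve the cavity variables. Since $|\mu(m)-\mu(m')|\le\mathcal K\sum_i|m(x_i)-m'(x_i)|$, we get $\E|\mu^{b_l}-\mu^{a_l}|\le C\delta$. Letting $\delta\to0$ shows that all multi-overlaps are $\mathcal Q$-measurable, and that (\ref{cond}) holds for all indices. This proves (\ref{cav}) for monomials $\phi$, and uniform approximation completes the proof. $\Box$

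\medskip
A \emph{cascade structure} has the form $\sum_{\gamma\in\mathbb N^k}\xi_\gamma\delta_{m_\gamma}$. Here the $\xi_\gamma$ are the weights of a Ruelle probability cascade, and $m_\gamma$ is a fixed $(-1,1)$-valued function of i.i.d.\ variables attached to the $k+1$ vertices of the path from the root to $\gamma$. These variables are realized as functions of $x\in[0,1]$. Cascade structures satisfy (\ref{gg}), and the depth $\gamma\wedge\gamma'$ at which two replicas separate can be given any law with full support on $\{0,\ldots,k\}$ \cite[Chapter 2]{book}.

\begin{proposition}\label{bounds} The trial pressure bounds $p$ from both sides:
\begin{enumerate}
\item $p\le p_0+G(\omega)$ for every cascade structure;
\item for every Parisi measure $\zeta$ there is a limiting structure satisfying (\ref{gg}), in which $q_{12}$ has law $\zeta$, such that $p\ge p_0+G(\omega)$.
\end{enumerate}
\end{proposition}

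\noindent\textbf{Proof}. The first statement is the bound of Franz and Leone \cite{fl}, in the form of Panchenko and Talagrand \cite[Section 5]{pt}. Note that $\E\ln\omega(\hat V)$ is additive over the factors of $\hat V$ for a cascade structure.

The second is the scheme of \cite{ass,ds}. Let $\zeta_{\kappa_j,y^j}\to\zeta$. For each $j$ the increments $\E\ln Z_{N+1}-\E\ln Z_N$ have Ces\`aro limit $p(\kappa_j,y^j)$. So the increment is at most $p(\kappa_j,y^j)+1/j$ for arbitrarily large $N=N_j$. Consider the system of size $N_j$ at connectivity $\alpha_j=\alpha N_j/(N_j+1)$. If $N_j$ grows fast enough, a subsequence of these systems has a limiting structure with overlap law $\zeta$ which satisfies (\ref{gg}).

Adding a spin as in the previous proof gives the system of size $N_j+1$ at connectivity $\alpha$. Adding $P_{\alpha_j}$ bonds instead gives the system of size $N_j$ at connectivity $\alpha$. Approximating the logarithm by polynomials, we see that the chosen increments converge to $p_0+G(\omega)$. $\Box$

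\section{A percolation bound for multi-overlaps}\label{percolation}

The result of this section holds for all $\beta$ and $h$. Let $\rho$ be the largest solution in $[0,1]$ of
$$
1-\rho=e^{-\lambda\rho}/\cosh^2h\ .
$$
In zero field, $\rho$ is the fraction of sites in the giant component when each bond is retained with probability $\tanh^2(\beta J_\nu)$.

\begin{theorem}\label{perc}
In every limiting structure $q_{11}\le\rho$ almost surely. Consequently, in the unperturbed model, the probability that $|q_{1\cdots k}|>\rho+\delta$ tends to zero as $N\to\infty$, for every $k\ge2$ and $\delta>0$.
\end{theorem}

Bounds with the same retention probability are known in Bayesian inference under the name of information percolation \cite{ab,pw}. They rely on a planted configuration, which is absent here.

\medskip
\noindent\textbf{Proof}. From the definitions,
\begin{equation}\label{key}
R\,(1-\mu^2)=\frac{\prod_{i=0}^d(1-u_i^2)}{V\,\omega(V)}\ .
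\end{equation}
Average first over $e_0$ and the signs of the $\theta_i$. The numerator does not depend on them, while $V$ and $\omega(V)$ both have mean one. The function $1/(xy)$ is convex for $x,y>0$, so Jensen's inequality gives
$$
\Ec[R(1-\mu^2)]\ge\Ec\prod_{i=0}^d(1-u_i^2)=f(q_{11})\ ,\qquad f(q)=e^{-\lambda q}/\cosh^2h\ .
$$
Fix $s\in(\rho,1]$. There is $\delta>0$ such that $f(q)\ge(1+\delta)(1-q)$ on $[s,1]$. Let $\Phi$ be the indicator of $q_{11}\ge s$, and put $g(\omega)=\av{\Phi f(q_{11})}$. By (\ref{cav}),
$$
g(\omega^+)\ge(1+\delta)\av{\Phi\,\Ec[R](1-q_{11})}=(1+\delta)\av{\Phi\,\Ec[R(1-\mu^2)]}\ge(1+\delta)g(\omega)\ .
$$
Since $\omega^+$ is again limiting, this can be iterated indefinitely. But $g\le1$, so $g(\omega)=0$, which proves the first claim. The second follows by passing to subsequences, as $|q_{1\cdots k}|\le\sqrt{q_{11}q_{22}}$ in any structure. $\Box$

\medskip
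From $\rho+\rho^2/2\le-\ln(1-\rho)\le\lambda\rho+h^2$ we obtain $\rho\le C\eps$ near the critical point.

\section{Wick relations for multi-overlaps}\label{wicksec}

For a set $S$ of $2n$ replicas, let $\Hf_S$ be the sum, over the $(2n-1)!!$ pairings of $S$, of the product of the overlaps of the pairs. For instance $\Hf_{1234}=q_{12}q_{34}+q_{13}q_{24}+q_{14}q_{23}$. Define $w_1=1$ and
\begin{equation}\label{wn}
w_n=\frac1{1-\lambda_n}\sum_{\pi}\prod_{I\in\pi}\lambda_{|I|}w_{|I|}\qquad\text{at }\beta=\beta_c\ ,
\end{equation}
where $\pi$ runs over the partitions of $\{1,\ldots,n\}$ with at least two blocks. Thus $w_2=1/(1-\lambda_2)$ and $w_3=(1+2\lambda_2)w_2/(1-\lambda_3)$, at $\beta_c$.

\begin{theorem}\label{wick}
For small $\eps$, every limiting structure satisfies, for every $n$,
\begin{equation}\label{wickeq}
|q_{1\cdots2n}-w_n\Hf_{1\cdots2n}|\le C_n\eps^{n+1}\qquad\text{almost surely.}
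\end{equation}
\end{theorem}

Theorem \ref{perc} alone would allow the order to be carried by a fraction $\eps$ of strongly magnetized sites. We first exclude this.

\begin{lemma}\label{moments}
In every limiting structure, for every $k\ge1$,
\begin{equation}\label{small}
\int_0^1|m(x)|^kdx\le C_k\eps^{k/2}\qquad\text{almost surely.}
\end{equation}
\end{lemma}

\noindent\textbf{Proof}. Let $M_k$ be the essential supremum of the integral. Theorem \ref{perc} gives the claim for $k=1,2$, and we proceed by induction on $k\ge3$. Since $V$ is the sum of the elementary symmetric polynomials of even degree in the $u_i$,
\begin{equation}\label{rbound}
|R-1|\le\mathcal K\sum_{0\le i<j\le d}\big(|u_iu_j|+\omega(|u_iu_j|)\big)\ .
\end{equation}
Hence $\Ec R\ge1-C\eps$. Also $\mu=\tanh\sum_i\tanh^{-1}u_i$, so $|\mu|\le U:=\sum_{i=0}^d|u_i|$.

Expand $U^k$ in $\Ec[RU^k]$, and consider the terms $|u_l|^k$ with $l\ge1$. With $R$ replaced by $1$ they contribute at most $\lambda\bar\theta M_k$. Each product in (\ref{rbound}) has a factor whose index differs from $l$. We integrate that factor and bound the other by one. The correction is then at most $C\sqrt\eps M_k$, with $C$ independent of $k$.

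All the remaining terms involve only powers of $|u_0|\le\eps$ and moments of order less than $k$. Using $R\le\mathcal K$, they contribute at most $C_k\eps^{k/2}$.

Apply (\ref{cav}) with $\phi(m)=|m|^k$ and with $\Phi$ the indicator of $\int|m|^k>M_k-\delta$. By polynomial approximation, this is a function of the multi-overlaps of one replica. As $\delta\to0$ we get
$$
(1-C\eps)M_k\le(\lambda\bar\theta+C\sqrt\eps)M_k+C_k\eps^{k/2}\ .
$$
The claim follows, since $\lambda\bar\theta$ stays below one, and away from it, near the critical point. $\Box$

\medskip
Write $Y=O_c(\eps^a)$ if $(\Ec|Y|^k)^{1/k}\le C_k\eps^a$ almost surely, for every $k$. Such estimates multiply, by H\"older's inequality, and are preserved by $\omega(\cdot)$. In any structure satisfying (\ref{small}) we have $\mathcal K=O_c(1)$ and $U=O_c(\eps^{1/2})$. Therefore
\begin{equation}\label{orders}
V-1,\ \hat V-1,\ R-1=O_c(\eps)\ ,\qquad\mu=\sum_{i=0}^du_i+O_c(\eps^{3/2})\ .
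\end{equation}

\noindent\textbf{Proof of Theorem \ref{wick}}. Let $S=\{1,\ldots,2n\}$ with $n\ge2$. By (\ref{orders}) and the formula for the moments of a Poisson sum,
$$
\Ec\prod_{a\in S}R^a\mu^a=\sum_\pi\prod_{I\in\pi}\lambda_{|I|/2}\,q_I+O(\eps^{n+1})\ ,
$$
where $\pi$ runs over the partitions of $S$ into blocks of even size. The field enters through even powers of $u_0$, and is absorbed in the error. We also have $q_S\,\Ec\prod_aR^a=q_S+O(\eps^{n+1})$.

Let $\Psi$ be $q_S$ minus the sum over $\pi$. Then (\ref{cav}) gives $|\av{\Phi\Psi}|\le C\eps^{n+1}\av{|\Phi|}$. Since $\Phi$ may be any bounded function of $\Psi$, we have $|\Psi|\le C\eps^{n+1}$ almost surely. That is,
$$
(1-\lambda_n)q_S=\sum_{|\pi|\ge2}\prod_{I\in\pi}\lambda_{|I|/2}\,q_I+O(\eps^{n+1})\ .
$$
We may replace each $\lambda_k$ by its value at $\beta_c$ and, by induction, each $q_I$ by $w_{|I|/2}\Hf_I$. A partition of $S$ with a pairing of each block is the same as a pairing of $S$ with a partition of its $n$ pairs. So each pairing receives the coefficient (\ref{wn}). $\Box$

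\begin{remark}
The $w_n$ are the moments of the mean one solution of $W=\sum_{i\le P_{2\alpha}}\theta_i^2W_i$ in distribution, at $\beta_c$, where the $W_i$ are independent copies of $W$. For $J=\pm1$, $W$ is the limit of the normalized population of a Poisson branching process. In the sense of moments, the local magnetization is thus a Gaussian field on the states, multiplied by $\sqrt W$.
\end{remark}

We will also need the cavity equation for $q_{11}$ to the next order.

\begin{lemma}\label{self}
If $t>0$ and $h^2\le\frac43Bt^3$, every limiting structure satisfies
$$
\av{(q_{11}-t)^2}=t^2-\av{q_{12}^2}+O(t^3)\ .
$$
\end{lemma}

\noindent\textbf{Proof}. Here $\eps=O(t)$. With $Y=V-1$,
$$
\frac1{V\omega(V)}=1-Y-\omega(Y)+Y^2+Y\omega(Y)+\omega(Y)^2+O_c(t^3)\ .
$$
Insert this in (\ref{key}). The linear terms vanish on averaging over the signs, and $\Ec Y^aY^b=\frac12q_{ab}^2+O(t^3)$, also for $a=b$. Hence
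$$
\av{\Ec[R(1-\mu^2)]}=1-\lambda\av{q_{11}}+\av{q_{11}^2}+\av{q_{12}^2}+O(t^3)\ .
$$
By (\ref{cav}) this equals $1-\av{q_{11}\Ec R}=1-\av{q_{11}}+O(t^3)$, because $R=1+Y-\omega(Y)+O_c(t^2)$. It remains to use $\lambda-1=2t+O(t^2)$. $\Box$

\section{Expansion of the trial pressure}\label{landau}

Put $Q_S=\lambda_{|S|/2}\,q_S$ for sets $S$ of even size. We describe the law of $Q_{12}\ge0$ by
$$
D(s)=\av{(Q_{12}-s)_+}\quad(s\ge0)\ ,\qquad\Delta=\av{|Q_{12}-t|}\ .
$$
Thus $1+D'$ is its distribution function. With integrals over $s\ge0$, define
\begin{multline*}
L(D)=\int\Big[(s-t-Bs^2)D+\frac12D^2-\frac{1+r}2\big((s+D)^3-s^3\big)\Big]ds\\
-(1+2r)\Big(\int D\,ds\Big)^2-\frac{h^2}2D(0)\ ,
\end{multline*}
and $\ell=h^2t^2+(\frac{31}{15}+15r+18r^2)t^5$.

\begin{proposition}\label{expansion}
Let a structure satisfy (\ref{gg}), (\ref{small}), and (\ref{wickeq}) for $n=2$. Then
\begin{equation}\label{gexp}
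G(\omega)=L(D)+\ell+O\big((\eps^4+h^2\eps)(\Delta+\eps^2)\big)\ .
\end{equation}
\end{proposition}

\noindent\textbf{Proof}. Let $X=\omega(V)-1$. By (\ref{orders}) and $1/\omega(V)\le\mathcal K$,
$$
\E\ln\omega(V)=\sum_{k=1}^5\frac{(-1)^{k-1}}k\E X^k+O(\eps^6)\ ,
$$
and likewise for $\hat V$. The moments are computed in Appendix \ref{appa}. Put
$$
\mathcal A=Q_{12}^4-4Q_{12}^2Q_{13}^2+3Q_{12}^2Q_{34}^2\ ,\qquad\mathcal H=\lambda^2\Hf_{1234}\ .
$$
Up to errors $O(\eps^6+h^2\eps^3)$, the result is
\begin{align*}
\E\ln\omega(V)={}&\Big\langle-\frac14Q_{12}^2+\frac13Q_{12}Q_{23}Q_{31}+\frac1{24}Q_{12}^4-\frac34Q_{12}Q_{23}Q_{34}Q_{41}-\frac{\mathcal A}{16}\\
&\ -\frac18Q_{1234}^2-\frac14Q_{1234}\mathcal H-\frac{h^2}2Q_{12}+h^2Q_{12}Q_{13}+\Pi\Big\rangle\ ,\\
\E\ln\omega(\hat V)={}&\Big\langle-\frac{Q_{12}^2}{4\lambda}-\frac{\mathcal A}{16\lambda^2}-\frac{Q_{1234}^2}{8\lambda_2}\Big\rangle\ .
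\end{align*}
Here $\Pi$ is a polynomial of weight five in the $Q_{ab}$ and $Q_{abcd}$, where $Q_S$ has weight $|S|/2$. If all the former equal $t$ and all the latter equal $z$, then
\begin{equation}\label{five}
\Pi=\frac{31}{15}t^5+5zt^3+2z^2t\ .
\end{equation}

By (\ref{gg}), $2\av{Q_{12}^2Q_{13}^2}=\av{Q_{12}^4}+\av{Q_{12}^2}^2$ and $3\av{Q_{12}^2Q_{34}^2}=\av{Q_{12}^4}+2\av{Q_{12}^2}^2$. In particular $\av{\mathcal A}=0$, which is the first Aizenman-Contucci relation \cite{ac,bds}. The explicit terms of $G$ with a 4-overlap combine into
$$
\frac1{8r}\av{(Q_{1234}-r\mathcal H)^2}-\frac r8\av{\mathcal H^2}\ .
$$
The first of these is $O(\eps^6)$, since (\ref{wickeq}) gives $Q_{1234}=r\mathcal H+O(\eps^3)$. For the second,
$$
\av{\mathcal H^2}=3\av{Q_{12}^2Q_{34}^2}+6\av{Q_{12}Q_{23}Q_{34}Q_{41}}\ .
$$
The Wick relation also lets us evaluate $h^2Q_{12}Q_{13}+\Pi$ at $Q_{ab}=t$ and $z=3rt^2$, within the error in (\ref{gexp}). This gives $\ell$.

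Finally $\av{Q_{12}^2}=2\int D$ and $\av{Q_{12}^4}=12\int s^2D$, while Appendix \ref{appb} shows that
\begin{align}
\av{Q_{12}Q_{23}Q_{31}}&=3\int sD+\frac32\int D^2\ ,\label{c3}\\
6\av{Q_{12}Q_{23}Q_{34}Q_{41}}&=\av{Q_{12}^4}+2\av{Q_{12}^2}^2+4\int\big((s+D)^3-s^3\big)\ .\label{c4}
\end{align}
Collecting the terms gives $L(D)$. $\Box$

\begin{lemma}\label{sandwich}
Let $\mathcal E=C(\eps^4+h^2\eps)(\Delta+\eps^2)$, with $C$ large enough.
\begin{enumerate}
\item For every law of $Q_{12}$ on $[0,2\eps]$ we have $p-p_0\le L(D)+\ell+\mathcal E$.
\item If the law of $Q_{12}/\lambda$ is a Parisi measure, then $0\le Q_{12}\le C\eps$ and $p-p_0\ge L(D)+\ell-\mathcal E$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof}. The second statement follows from Propositions \ref{bounds} and \ref{expansion}, with Theorems \ref{perc} and \ref{wick} and Lemma \ref{moments}.

For the first, by continuity we may assume that $Q_{12}/\lambda$ takes finitely many values $a_0<\cdots<a_k$. Take a cascade in which $\gamma\wedge\gamma'=l$ has the probability of $a_l$. Attach to the root a variable $W'$, equal to $w_2$ with probability $1/w_2$ and to $0$ otherwise. Let $g_\gamma$ be an independent centered Gaussian field with covariance $v_{\gamma\wedge\gamma'}$, and set $m_\gamma=\sin(\sqrt{W'}g_\gamma)$. Two replicas which separate at depth $l$ have overlap
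$$
w_2^{-1}e^{-w_2v_k}\sinh(w_2v_l)\ .
$$
Choose first $v_k$, and then the other $v_l$, to make this equal to $a_l$. The $v_l$ are non-negative and increasing, and $v_l=a_l+O(\eps^2)$.

The bounds (\ref{small}) hold uniformly in the depth of the cascade. Since $\E W'^2=w_2$, the Gaussian Wick formula gives (\ref{wickeq}) for $n=2$, also uniformly. Propositions \ref{bounds} and \ref{expansion} now apply. $\Box$

\section{Free energy and distribution of the overlap}\label{parisi}

\begin{theorem}\label{main}
Let $\eps$ be small, and let $\zeta$ be any Parisi measure.
\begin{enumerate}
\item Let $\bar q=\frac12(t+\sqrt{t^2+2h^2})$. Then $\int|q-\bar q|\,d\zeta(q)\le C\eps^{4/3}$, and
$$
p=p_0+\frac{\bar q^3}3-\frac{t\bar q^2}2-\frac{h^2\bar q}2+O(\eps^4)\ .
$$
\item Let $t>0$ and $h^2\le\frac43Bt^3$, and put $s_0=(3h^2/4B)^{1/3}$. Then $\zeta$ is supported in $[0,t+Ct^{3/2}]$, we have $\int|q-t|\,d\zeta(q)\le Ct^2$, and
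\begin{equation}\label{shape}
\big|\zeta([0,s])-2Bs\,\mathbf 1_{s\ge s_0}\big|\le Ct^{6/5}
\end{equation}
for every $s\in[0,t]$ at distance at least $Ct^{6/5}$ from $s_0$ and from $t$.
\item For $t>0$ and $h=0$,
\begin{equation}\label{pressure}
p=p_0-\frac{t^3}6-\frac{17+27r}{24}\,t^4-\frac{239-238r-897r^2}{120}\,t^5+O(t^6)\ .
\end{equation}
\end{enumerate}
\end{theorem}

In (\ref{pressure}) the coefficient $r$ is evaluated at $\beta$, not at $\beta_c$. In zero field $p=p_0$ for $t\le0$ \cite{gt04}, so the transition is of third order. At $t=0$ the first statement gives $q\sim h/\sqrt2$.

\medskip
\noindent\textbf{Proof}. Let $D$ correspond to $\zeta$. The difference $F$ of two functions of the form $\E(Q-s)_+$ is 1-Lipschitz on $[0,\infty)$, so that
\begin{equation}\label{lip}
\|F\|_\infty^3\le3\|F\|_2^2\ .
\end{equation}
We will also use $\av{|Q_{12}-s|}=2D(s)-D(0)+s$ for $s\ge0$. The passage from $Q_{12}$ to $q_{12}$ displaces points by $O(\eps^2)$, which affects none of the estimates.

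\emph{First statement.} Up to $O(\eps^4)$, we may replace $L(D)+\ell\pm\mathcal E$ by
$$
L_3(D)=\int\Big[(s-t)D+\frac12D^2\Big]ds-\frac{h^2}2D(0)\ .
$$
Let $\bar D=(\bar q-s)_+$ and $F=D-\bar D$. Since $\bar q(\bar q-t)=h^2/2$,
$$
L_3(D)-L_3(\bar D)=\frac12\|F\|_2^2+(\bar q-t)\int_0^{\bar q}\big(F(s)-F(0)\big)ds+\int_{\bar q}^\infty(s-t)F\,ds\ .
$$
The last two terms are non-negative, because $\bar q\ge t$ and $F$ is non-decreasing before $\bar q$ and non-negative after it. Lemma \ref{sandwich} then gives $p-p_0=L_3(\bar D)+O(\eps^4)$ and $\|F\|_2^2\le C\eps^4$. We conclude by (\ref{lip}).

\emph{Second statement.} Now $\mathcal E\le C(t^4\Delta+t^6)$. Put $a=t+\frac{5+7r}2t^2$, and let
$$
D_*(s)=a-s+B\max(s,s_0)^2
$$
up to the first zero $s_*$ of this expression, and $D_*=0$ afterwards. We have $s_0\le t<s_*=a+Bt^2+O(t^3)$. The law corresponding to $D_*$ has distribution function $x_*(s)=2Bs\mathbf 1_{s\ge s_0}$ below $s_*$, and its remaining mass at $s_*$. For this law $\Delta=O(t^2)$.

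With $F=D-D_*$, which is supported in $[0,Ct]$, expansion of $L$ gives
\begin{equation}\label{taylor}
L(D)-L(D_*)=\int\Gamma F\,ds-\frac{h^2}2F(0)+\Big(\frac12+O(t)\Big)\|F\|_2^2\ ,
\end{equation}
where
$$
\Gamma=s-t-Bs^2+D_*-\frac32(1+r)(s+D_*)^2-2(1+2r)\int D_*\ .
$$
We have $\int D_*=t^2/2+O(t^3)$, and $s+D_*=t+O(t^2)$ on $[0,s_*]$. By the choice of $a$, on that interval
\begin{equation}\label{gamma}
\Gamma=B(s_0^2-s^2)_++O(t^3)\ .
\end{equation}
The integral of $B(s_0^2-s^2)_+$ is exactly $h^2/2$, and $F\ge F(0)$ on $[0,s_0]$. On $[s_*,Ct]$ the function $\Gamma$ increases and $F\ge0$. So the linear part of (\ref{taylor}) is at least $-Ct^3\|F\|_1\ge-Ct^{7/2}\|F\|_2$, and
$$
L(D)-L(D_*)\ge\frac14\|F\|_2^2-Ct^7\ .
$$
For $D$ we have $\Delta\le Ct^2+3\|F\|_\infty$. Comparing the two parts of Lemma \ref{sandwich}, we get $\|F\|_2^2\le Ct^4\|F\|_\infty+Ct^6$. Together with (\ref{lip}) this yields
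\begin{equation}\label{close}
\|F\|_\infty+\Delta\le Ct^2\ ,\qquad\|F\|_2^2\le Ct^6\ ,\qquad p-p_0=L(D_*)+\ell+O(t^6)\ .
\end{equation}

Next, $F'=x-x_*$, where $x$ is the distribution function of $Q_{12}$. Let $s\in[0,t]$ be at distance more than $\delta$ from $s_0$ and $t$, and suppose $|x(s)-x_*(s)|\ge\delta$. Since $x$ is monotone, $F'$ has constant sign and modulus at least $\delta/2$ on an interval of length $\delta/4B$ adjacent to $s$. Hence $\|F\|_2^2\ge\delta^5/C$. For $\delta$ a large multiple of $t^{6/5}$ this contradicts (\ref{close}), which proves (\ref{shape}).

Finally $\av{q_{12}^2}=t^2+O(t^3)$ by (\ref{close}). In the structure of Proposition \ref{bounds}, $q_{11}$ equals the largest point of the support of $\zeta$. By Lemma \ref{self} this point is $t+O(t^{3/2})$.

\emph{Third statement.} It remains to evaluate $L(D_*)$ at $h=0$. Put $\chi=(17+27r)/24$ and $a_1=a+Bt^2/3=t+4\chi t^2$. For the point mass at $a_1$, with $D_1=(a_1-s)_+$,
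$$
L(D_1)=-\frac t2a_1^2+\frac13a_1^3-\chi a_1^4=-\frac{t^3}6-\chi t^4-8\chi^2t^5+O(t^6)\ .
$$
The difference $D_1-D_*$ equals $B(t^2/3-s^2)$ on $[0,a_1]$. It is $O(t^2)$ on $[a_1,s_*]$, an interval of length $O(t^2)$, and vanishes afterwards. By (\ref{taylor}) and (\ref{gamma}),
$$
L(D_1)-L(D_*)=\frac{B^2}2\int_0^t\Big(s^2-\frac{t^2}3\Big)^2ds+O(t^6)=\frac2{45}B^2t^5+O(t^6)\ .
$$
The coefficient of $t^5$ in $p-p_0$ is therefore $\frac{31}{15}+15r+18r^2-8\chi^2-\frac2{45}B^2$, as stated. $\Box$

\begin{remark}
The term $-\frac2{45}B^2t^5$ is the first contribution of replica symmetry breaking. Setting formally $r=0$, which corresponds to infinite connectivity, one recovers the known expansion of Parisi's solution of the SK model \cite{par,som}. The factor $B$ is entirely due to the 4-overlap.
\end{remark}

\section{Critical exponents of multi-overlaps}\label{exponents}

We return to the model without perturbation. Let $A_n=(2n-1)!!\,w_n$.

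\begin{theorem}\label{crit}
Let $h=0$ and let $t>0$ be small. For every $n\ge1$:
\begin{enumerate}
\item in the unperturbed model,
$$
\limsup_{N\to\infty}\big\langle\,\big||q_{1\cdots2n}|-A_nt^n\big|\,\big\rangle\le C_nt^{n+1/2}\ ,
$$
and every limit point of $\av{q_{1\cdots2n}^2}$ is $A_n^2t^{2n}(1+O(t^{1/2}))$;
\item if the perturbation is removed along regular points after the thermodynamic limit, the positive sign is selected:
$$
\limsup_{\kappa\to0}\limsup_{N\to\infty}\av{|q_{1\cdots2n}-A_nt^n|}\le C_nt^{n+1}\ .
$$
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof}. For the second statement, pass along a diagonal sequence to a limiting structure whose overlap law is a Parisi measure. By Theorems \ref{perc} and \ref{main}, $|q_{ab}|\le Ct$ and $\av{|q_{ab}-t|}\le Ct^2$. Theorem \ref{wick} gives the claim.

For the first, single out one bond, using the Poisson law of their number. With $c_{ij}=\omega(\sigma_i\sigma_j)$ for independent uniform sites $i,j$, the symmetry of $J$ gives
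$$
\frac{dp_N}{d\beta}=\alpha\,\E\Big[J\,\frac{\theta+c_{ij}}{1+\theta c_{ij}}\Big]
=\frac{dp_0}{d\beta}-\sum_{k\ge1}\frac1{4k}\frac{d\lambda_k}{d\beta}\av{q_{1\cdots2k}^2}\ .
$$
Take any subsequence with a limiting structure. The coefficients decay geometrically, so by Lemma \ref{moments} the terms with $k\ge2$ add up to $O(t^4)$ in the limit.

Since $p_N$ is convex in $\beta$, the limit of its derivative lies between the difference quotients of $p$ with steps $\pm t^3$. By (\ref{pressure}) both quotients equal
$$
\frac{dp_0}{d\beta}-\frac{t^2}4\frac{d\lambda}{d\beta}+O(t^3)\ .
$$
Hence $\av{q_{12}^2}=t^2+O(t^3)$, and Lemma \ref{self} gives $\av{|q_{11}-t|}\le Ct^{3/2}$.

Now $q_{12}^2\le\frac12|q_{12}|(q_{11}+q_{22})$ and $|q_{12}|\le Ct$, so $\av{|q_{12}|}\ge t-Ct^{3/2}$. Let $\tau_a=\pm1$ be the sign of $q_{1a}$. Then
$$
\av{\|m^1-\tau_am^a\|^2}=\av{q_{11}+q_{aa}-2|q_{1a}|}\le Ct^{3/2}\ .
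$$
By the triangle inequality the same bound holds for $\|\tau_am^a-\tau_bm^b\|^2$. Therefore $\av{|\tau_a\tau_bq_{ab}-t|}\le Ct^{3/2}$ for all $a,b$. Theorem \ref{wick} now yields
$$
\av{|\tau_1\cdots\tau_{2n}\,q_{1\cdots2n}-A_nt^n|}\le C_nt^{n+1/2}\ .
$$
Both claims follow, as $|q_{1\cdots2n}|\le C_nt^n$ almost surely and the subsequence was arbitrary. $\Box$

\medskip
It was once expected that $q_{1\cdots2n}$ would appear only at the lower temperature where $\lambda_n=1$ (see \cite{bds}). Jensen's inequality excludes this, as observed in \cite{bdf}. Formula (\ref{wn}) shows the role that the numbers $1-\lambda_n$ do play: they are the denominators of the critical amplitudes.

\section{Conclusion and outlook}

For bounded symmetric couplings and fixed connectivity, we have obtained the zero-field exponents and amplitudes of all even multi-overlaps, and the zero-field free energy through fifth order. For the Parisi measures we have obtained the equation of state and the weak-field scaling form.

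The description of the Parisi measures is asymptotic. In zero field, (\ref{shape}) forces their support to contain at least $t^{-1/5}/C$ points, but it does not prove that they have a density at a fixed temperature. The uniform part disappears at $h^2=\frac43Bt^3$, the expected leading form of the de Almeida-Thouless line; we make no claim about the exact position of that line. Our constants are not uniform as the connectivity approaches the percolation threshold, where all the $1-\lambda_n$ become small together.

Barra and De Sanctis also asked whether the even multi-overlaps are non-negative with probability one. In limiting structures satisfying (\ref{gg}), Theorem \ref{wick} gives $q_{1\cdots2n}\ge-C_n\eps^{n+1}$ almost surely. Exact positivity near the critical point, for each $n$, would follow from a Wick relation with a relative error, which we have not proved.

\appendix

\section{Formulas for the cavity expansion}\label{appa}

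Write $\sigma_S=\prod_{a\in S}\sigma_a$, and let $\mathrm{Av}$ be the average over $\sigma\in\{-1,1\}^k$. With $S$ running over the non-empty subsets of $\{1,\ldots,k\}$ of even size, the Poisson generating function gives
\begin{align*}
\E\,\omega(V)^k&=\Big\langle\mathrm{Av}\Big(1+\sum_S\tanh^{|S|}(h)\,\sigma_S\Big)\exp\sum_SQ_S\sigma_S\Big\rangle\ ,\\
\E\,\omega(\hat V)^k&=\Big\langle\exp\sum_S\hat Q_S\Big\rangle\ ,\qquad\hat Q_S=\frac{Q_S^2}{2\lambda_{|S|/2}}\ .
\end{align*}
Expand the exponentials. By inclusion-exclusion, the $k$-th moments of $X=\omega(V)-1$ and $\hat X=\omega(\hat V)-1$ consist of the terms in which all $k$ replicas occur. By (\ref{small}), the terms of weight six or more add up to $O(\eps^6)$.

Consider first the terms without $h$. The average over $\sigma$ retains the monomials which are \emph{filled} in the sense of \cite{bds}: each replica occurs an even number of times. A filled monomial containing $Q_S$ has weight at least $|S|$, so only $|S|=2,4$ matter. We have $\E X=0$, and through weight four
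\begin{align*}
\E X^2&=\av{\tfrac12Q_{12}^2+\tfrac1{24}Q_{12}^4}\ ,\\
\E X^3&=\av{Q_{12}Q_{23}Q_{31}+\tfrac34Q_{12}^2Q_{13}^2}\ ,\\
\E X^4&=\av{\tfrac34Q_{12}^2Q_{34}^2+3Q_{12}Q_{23}Q_{34}Q_{41}+\tfrac12Q_{1234}^2+Q_{1234}\mathcal H}\ .
\end{align*}
The monomials of weight five are the following, up to relabeling.
\begin{center}
\begin{tabular}{clcc}
$k$&monomial&number&coefficient\\\hline
3&$Q_{12}^3Q_{23}Q_{31}$&3&$1/6$\\
4&$Q_{12}Q_{23}Q_{31}Q_{14}^2$&12&$1/2$\\
4&$Q_{1234}Q_{12}Q_{13}Q_{14}$&4&1\\
5&$Q_{12}Q_{23}Q_{34}Q_{45}Q_{51}$&12&1\\
5&$Q_{12}Q_{23}Q_{31}Q_{45}^2$&10&$1/2$\\
5&$Q_{1234}Q_{12}Q_{35}Q_{45}$&30&1\\
5&$Q_{1234}Q_{1235}Q_{45}$&10&1
\end{tabular}
\end{center}
Their sum with the factors $(-1)^{k-1}/k$ is $\Pi$. At $Q_{ab}=t$ and $Q_{abcd}=z$ it equals
$$
\tfrac16t^5-\tfrac14(6t^5+4zt^3)+\tfrac15(17t^5+30zt^3+10z^2t)\ ,
$$
which is (\ref{five}).

The field adds $h^2\av{Q_{12}}$ to $\E X^2$ and $3h^2\av{Q_{12}Q_{13}}$ to $\E X^3$. All its other contributions are $O(h^2\eps^3)$.

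For $\hat X$ we have $\E\hat X=0$, $\E\hat X^5=O(\eps^6)$ and, up to $O(\eps^6)$,
$$
\E\hat X^2=\av{\hat Q_{12}+\tfrac12\hat Q_{12}^2}\ ,\quad
\E\hat X^3=3\av{\hat Q_{12}\hat Q_{13}}\ ,\quad
\E\hat X^4=\av{3\hat Q_{12}\hat Q_{34}+\hat Q_{1234}}\ .
$$

\section{Formulas for cycles of overlaps}\label{appb}

Let $T(s)=-D'(s)$ be the probability that $Q_{12}>s$, and write $T_i=T(s_i)$. By (\ref{gg}), given the overlaps of the first $n$ replicas, the probability that $Q_{a,n+1}>s$ is $(j+T(s))/n$. Here $j$ is the number of $b\le n$ with $b\ne a$ and $Q_{ab}>s$.

Write each factor of a cycle as $Q_{ab}=\int\mathbf 1_{Q_{ab}>s}\,ds$. By ultrametricity, the condition with the lowest threshold follows from the others. We denote the remaining thresholds by $s_1<s_2<\cdots$. Integration over the lowest one gives a factor $s_1$.

For the triangle, the two remaining conditions have probability $T_2(1+T_1)/2$, and there are six orderings. So
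$$
\av{Q_{12}Q_{23}Q_{31}}=3\int s(1+T)D\,ds\ ,
$$
and integration by parts gives (\ref{c3}).

For the square, the remaining conditions lie on a path of three edges. In four of their six arrangements $s_1$ belongs to an end edge, and the probability is $T_3(1+T_2)(2+T_1)/6$. In the other two it belongs to the middle edge. Distinguishing whether the middle overlap exceeds $s_2$, we find the probability
$$
T_3\Big[\frac{1+T_2}2\cdot\frac{2+T_2}3+\frac{T_1-T_2}2\cdot\frac{T_2}3\Big]=\frac{T_3}6(2+3T_2+T_1T_2)\ .
$$
The lowest threshold has four possible positions. Hence
$$
6\av{Q_{12}Q_{23}Q_{34}Q_{41}}=4\int_{0<s_1<s_2<s_3}s_1T_3\,(12+4T_1+14T_2+6T_1T_2)\,ds_1ds_2ds_3\ .
$$
After integration by parts, the four terms of the integral are respectively
$$
6\int s^2D\ ,\qquad2\Big(\int D\Big)^2-4\int sD^2\ ,\qquad7\int sD^2\ ,\qquad\int D^3\ .
$$
Four times their sum is the right hand side of (\ref{c4}).

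\end{document}
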